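# The Exact Min Sum Price of Incrementality for Edge Cover and Set Cover with Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In an incremental covering problem, elements arrive on a known timetable and no purchase can be undone. Hartline and Sharp showed that this costs at most a factor of 4 relative to solving each level separately. We determine how far the factor can be lowered for weighted set cover with sets of size at most $d$. Both for the sum of costs over all levels and for the expected cost at each level, the optimal factor is exactly $P_d=1/L_d$, where $L_d$ is the least positive root of $\sum_{i=0}^d(-L)^i(d+1-i)^i/i!$. These constants increase to $e$, and for edge cover the answer is $1+1/\sqrt2$. The latter is also the threshold for deterministic edge covers at every level, if an additive term proportional to the largest edge weight is allowed. We also answer a question of Hartline and Sharp. Min ratio incremental edge cover is NP-hard with unit weights when the number of levels is part of the input. With a fixed number of levels and polynomially bounded integer weights, it is solvable in randomized polynomial time.

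## 1 Introduction

A utility must supply a new neighborhood whose houses will be finished over several years. Each candidate transformer has a yearly running cost and can feed a particular group of at most $d$ houses. An installed transformer stays in service. The utility knows the building plan, so it can install a shared transformer early, but it then pays for idle capacity. A planner who could redesign the network every year would do better. How much better can that planner do?

This is an instance of the incremental model of Hartline and Sharp [1], whose general scheme bounds the loss by 4. They observe that nothing they prove rules out an improvement. The scheme ignores the number of clients that one object can serve, although this number clearly matters: for $d=1$ there is no loss at all. The case $d=2$ is *incremental edge cover*, one of the three problems introduced in [1]. We find the exact worst-case loss in total cost for every $d$.

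**Motivation and Related Work.** Given an $\alpha$-approximation for a covering problem, [1] constructs nested solutions within $4\alpha$ of the optimum at every level. For two levels the factor is $\varphi\alpha$, where $\varphi$ is the golden ratio. Charikar, Naor and Schieber [2] obtain $e\alpha$ for the sum objective in multicast trees by rounding rates to a randomly shifted geometric sequence, and their argument applies to covering in general. Lin et al. [3] use deterministic and randomized doubling for cardinality constrained problems. Ahmed et al. [4] optimize the set of levels used for multi-level Steiner tree, and compute factors that depend on the number of levels.

The factors 4 and $e$ are optimal for deterministic and randomized online bidding [5]. Bidding is the covering problem in which the set $\{1,\dots,m\}$ has weight $m$, so these lower bounds use large sets. For sets of size at most $d$ and arbitrarily many levels, we know of no earlier upper bound below $\min\{d,e\}$. The loss due to nesting has recently been studied for $k$-center [6], and for fractional vertex cover on trees, where it is exactly $3/2$ [7].

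Approximating the best *nested* solution is a different question, considered for covering problems in [8, 9]. For edge cover, [1] solves the sum objective exactly. It also proves the ratio objective NP-hard using large weights, and leaves bounded weights open.

**Our Results.** For weighted set cover with sets of size at most $d$, the supremum of the ratio between the best nested sum and the sum of the single-level optima is exactly $P_d$.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $P_d$ | 1 | $1+1/\sqrt2\approx1.707$ | $\approx2.075$ | $\approx2.278$ | $\approx2.400$ | $e-\frac{e\pi^2}{2d^2}+O(d^{-3})$ |

The same constant is optimal for the expected cost at each level. The lower bound is unconditional, and for $d=2$ it holds in bipartite graphs. The upper bound groups levels into blocks as in [1, 2, 4]. The new ingredient is that the geometric sequence has a fresh random ratio at every step. The law of this ratio and the matching instances both come from one delay differential equation.

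For edge cover, we obtain the factor $1+1/\sqrt2+\epsilon$ deterministically at all levels at once, up to an additive $O(W/\epsilon^4)$, where $W$ is the largest edge weight. Some additive term is necessary. We also settle the bounded-weight question of [1]. The ratio objective is NP-hard with unit weights and unboundedly many levels. It has a randomized polynomial-time algorithm for a fixed number of levels and polynomially bounded integer weights.

Section 2 fixes notation and Section 3 states the theorems. Section 4 proves the two matching bounds. Section 5 compares them with the online problem, and Section 6 lists what remains open. The appendices contain the analytic lemmas and the proofs specific to edge cover.

## 2 The Model

**Single-Level Problems.** An instance of *$d$-set cover* is a family of sets $B$, each with at most $d$ elements and a positive rational weight $w_B$, together with a target set contained in their union. A cover is a subfamily $S$ whose union contains the targets. Its cost is $v(S)=\sum_{B\in S}w_B$.

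**Incremental Problems.** Following [1], a $k$-level instance has target sets $T_1\subseteq\dots\subseteq T_k$. We discard elements outside $T_k$. A solution is a sequence $\mathbf S=(S_1,\dots,S_k)$ in which $S_\ell$ covers $T_\ell$ and $S_\ell\subseteq S_{\ell+1}$. A set is *bought* at the first level that uses it. An element $u$ *arrives* at the first level $\ell_u$ at which it is a target.

Let $OPT_\ell$ be the least cost of a cover of $T_\ell$. The *min sum* and *min ratio* objectives are
$$\mathcal V(\mathbf S)=\sum_\ell v(S_\ell),\qquad \mathcal R(\mathbf S)=\max_\ell \frac{v(S_\ell)}{OPT_\ell}.$$
The *min sum price of incrementality* of a class of instances is the supremum of $\min_{\mathbf S}\mathcal V(\mathbf S)/\sum_\ell OPT_\ell$ over the class.

## 3 Two Covering Problems

### 3.1 Incremental $d$-Set Cover

For $d\ge1$, let $L_d$ be the least positive root of
$$p_d(L)=\sum_{i=0}^{d}\frac{(-L)^i(d+1-i)^i}{i!},$$
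and put $P_d=1/L_d$. Lemma 4.1 shows that the root exists. For example, $p_2(L)=1-2L+L^2/2$, so $L_2=2-\sqrt2$ and $P_2=1+1/\sqrt2$.

**Theorem 3.1** *Given an incremental $d$-set cover instance and covers $A_\ell$ of the sets $T_\ell$, we can find in polynomial time*

*(i) for any rational $\lambda_1,\dots,\lambda_k\ge0$, a solution with $\sum_\ell\lambda_\ell v(S_\ell)\le P_d\sum_\ell\lambda_\ell v(A_\ell)$;*

*(ii) a distribution over solutions with $\mathbb E\,v(S_\ell)\le P_d\,v(A_\ell)$ for every $\ell$.*

**Theorem 3.2** *For every $d\ge1$ and $\epsilon>0$, some incremental $d$-set cover instance with nonempty targets has $\mathcal V(\mathbf S)\ge(P_d-\epsilon)\sum_\ell OPT_\ell$ for all solutions $\mathbf S$.*

**Theorem 3.3** *The sequence $P_d$ is strictly increasing, and $P_d=e-\frac{e\pi^2}{2d^2}+O(d^{-3})$.*

Theorems 3.1–3.2 are proved in Section 4, and Theorem 3.3 in Appendix A. Taking optimal covers $A_\ell$ shows that the min sum price is exactly $P_d$. Part (ii) is also tight, since its guarantee can be summed over the levels. With $\alpha$-approximate covers, $P_d\,\alpha$ replaces the $4\alpha$ of [1] for the sum objective.

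### 3.2 Incremental Edge Cover

In *incremental edge cover* (IEC) the sets are the edges of a graph and the targets are vertices. This is the case $d=2$, because a singleton set can be represented by an edge to a new non-target vertex. Each single level is solvable in polynomial time [10]. Let $W$ be the largest edge weight.

**Theorem 3.4** *For each fixed $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm finds an IEC solution with*
$$v(S_\ell)\le\left(1+\tfrac1{\sqrt2}+\epsilon\right)OPT_\ell+O(W/\epsilon^4)\quad\text{for all }\ell.$$
*No factor below $1+1/\sqrt2$ is achievable with an additive term depending only on $W$, even in bipartite graphs. Without an additive term, some three-level instance forces ratio at least $7/4$.*

**Theorem 3.5** *Min ratio IEC with unit weights is NP-hard when $k$ is part of the input, even on disjoint unions of even cycles. For fixed $k$ and polynomially bounded integer weights, it is solvable in randomized polynomial time.*

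Both proofs appear in Appendix B.

## 4 Matching Upper and Lower Bounds

**Preliminaries.** For $L>0$, define $g_L(x)=0$ for $x<0$ and
$$g_L(x)=\sum_{0\le i\le x}\frac{(-L)^i(x-i)^i}{i!}\qquad(x\ge0).$$
This function equals 1 on $[0,1]$, is continuous on $[0,\infty)$, and satisfies $g_L'(x)=-Lg_L(x-1)$ for $x>0$, $x\neq1$. Also $g_L(d+1)=p_d(L)$. Write $L=L_d$ and $g=g_L$, and set
$$q(x)=\frac{g(d-x)}{g(d+1-x)}\quad(0<x\le d),\qquad q(x)=0\quad(x>d).$$
Appendix A proves the next two lemmas.

**Lemma 4.1** *The root $L_d$ exists, and $g>0$ on $[0,d+1)$. On $(0,d]$ the function $q$ is continuous and decreases strictly from $\infty$ to $1$. For $x\in(0,d)$ other than $d-1$,*
$$-(\ln q)'(x)=L\,\big(q(x)-q(x+1)\big).\tag{1}$$

**Lemma 4.2** *Let $Y$ have density proportional to $g(y)g(d-y)$ on $(0,d)$, and let $Q=q(Y)$. Then $\mathbb E\ln Q=1$. Moreover, with the convention $\max\emptyset=0$, every set $D\subset[1,\infty)$ of at most $d$ numbers satisfies*
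$$\mathbb E\,\max\{b\in D: b<Q\}\le P_d .$$

The constant $Q=e$ would give the usual bound $e$, since a member of $D$ can lie just below it. The lemma says that $d$ numbers cannot follow our random $Q$ so closely.

### 4.1 The Upper Bound

**Algorithm.** A *schedule* is a partition of the levels into intervals, called blocks. During block $[i,m]$, buy each set of $A_m$ at the first level of the block at which one of its elements arrives. If there is no such level, skip the set. Every element arriving in the block lies in $T_m$, so it is covered in time.

Give level $\ell$ the *rate* $\rho_\ell=\lambda_\ell+\dots+\lambda_k$, with $\rho_{k+1}=0$. Give element $u$ the rate $\rho(u)=\rho_{\ell_u}$. Buying $B$ at level $\ell$ adds at most $\rho_\ell w_B$ to the weighted sum. We therefore charge block $[i,m]$ the amount
$$\sum_{B\in A_m}w_B\max\{\rho(u):u\in B,\ i\le\ell_u\le m\}.$$
Schedules correspond to paths from $0$ to $k$, with block $[i,m]$ as the arc $(i-1,m)$. A shortest path computation finds the schedule of least total charge.

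**Proof of Theorem 3.1.** We exhibit a random schedule of expected charge at most $P_d\sum_\ell\lambda_\ell v(A_\ell)$. There are finitely many schedules, so by continuity we may assume that every $\lambda_\ell$ is positive.

Let $X\subset(0,\infty)$ be a random set whose logarithms form a stationary renewal process on $\mathbb R$, with gaps distributed as $\ln Q$. Write $x^+$ for the successor of $x$ in $X$. The mean gap is 1, so Campbell's formula (see [11]) gives, for measurable $H\ge0$,
$$\mathbb E\sum_{x\in X}H(x,x^+)=\int_0^\infty\mathbb E\,H(x,xQ)\,\frac{dx}{x}.\tag{2}$$

End a block at level $m$ whenever $X$ meets $(\rho_{m+1},\rho_m]$. This happens almost surely for $m=k$. If $x$ is the largest point of $X$ in that interval, then the block ending at $m$ consists of the levels $\ell$ with $x\le\rho_\ell<x^+$. Define $H(x,x')=0$ for $x>\rho_1$, and
$$H(x,x')=\sum_{B\in A_m}w_B\max\{\rho(u):u\in B,\ x\le\rho(u)<x'\}\qquad\text{for }x\in(\rho_{m+1},\rho_m].$$
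The total charge is at most $\sum_{x\in X}H(x,x^+)$.

Apply Lemma 4.2 to $D=\{\rho(u)/x:u\in B,\ \rho(u)\ge x\}$ for each $B\in A_m$. This gives $\mathbb E\,H(x,xQ)\le xP_d\,v(A_m)$. By (2), the expected charge is at most
$$P_d\sum_m(\rho_m-\rho_{m+1})\,v(A_m)=P_d\sum_m\lambda_m v(A_m),$$
which proves (i).

For (ii), let $c_\ell$ be the weight that a schedule buys up to level $\ell$, counted with repetition. Its charge equals $\sum_\ell\lambda_\ell c_\ell$. The bound above holds for every real $\lambda\ge0$, so the minimax theorem gives a distribution over schedules with $\mathbb E\,c_\ell\le P_d\,v(A_\ell)$ for all $\ell$. Each $c_\ell$ is additive over blocks. Hence the best factor is attained by a linear program over unit flows from $0$ to $k$, and a path decomposition of the flow gives the distribution. □

### 4.2 The Lower Bound

Now all $\lambda_\ell$ equal 1, so level $k+1-m$ has rate $m$ and its targets are the elements of rate at least $m$. We bound nested solutions by a dual certificate.

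**Lemma 4.3** *Suppose the elements have values $y_u\ge0$ such that*
$$\sum_{u\in B,\ \rho(u)\le i}y_u\le i\,w_B\qquad\text{for all sets }B\text{ and all }i\in\{1,\dots,k\}.\tag{3}$$
*Then every solution has $\mathcal V(\mathbf S)\ge\sum_uy_u$.*

**Proof.** A set bought at the level of rate $i$ contributes $i\,w_B$ to $\mathcal V(\mathbf S)$. Every element $u$ lies in a set bought at some rate $i\ge\rho(u)$. Sum (3) over the sets bought. □

We first design cheap single-level covers as if values were divisible. A *pattern* is a list of at most $d$ *slots*. Each slot has a rate in $\{1,\dots,k\}$ and a positive capacity. For every $i\in\{1,\dots,k\}$, the slots of rate at most $i$ must have total capacity at most $i$. Put
$$\gamma_i=\frac{i}{i+1}\ln\frac{i+1}{i}.$$

**Lemma 4.4** *For each $m\in\{1,\dots,k\}$ there is a finite family $\mathcal P_m$ of patterns, with multiplicities $\mu_p>0$ summing to $L/m$, such that for $m\le i\le k$,*
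$$\sum_{p\in\mathcal P_m}\mu_p\cdot(\text{total capacity of the slots of rate }i\text{ in }p)=\gamma_i .$$

**Proof.** For $\tau\in(0,1)$ let $r_j=m\,q(\tau+j-1)$. Then $r_1>\dots>r_d>m$ and $r_{d+1}=0$. For each $j\le d$ with $r_j<k+1$, create a slot of rate $i_j=\lfloor r_j\rfloor$ and capacity
$$\frac{i_j}{i_j+1}\,(r_j-r_{j+1}).$$
The slots of rate at most $i$ are those with $r_j<i+1$. Their differences $r_j-r_{j+1}$ telescope to less than $i+1$, and each is multiplied by at most $i/(i+1)$. So the slots form a pattern.

Give this pattern multiplicity $(L/m)\,d\tau$. The total capacity at rate $i\ge m$ is then
$$\frac{i}{i+1}\int_0^d\mathbf 1[\,i\le m\,q(x)<i+1\,]\;L\big(q(x)-q(x+1)\big)\,dx .$$
By (1), and because $m\,q$ decreases from $\infty$ to $m$, this equals $\gamma_i$.

Finally, only finitely many lists of rates occur. For each list that occurs on a set of positive measure, merge its patterns by averaging their capacities and adding their multiplicities. The pattern inequalities and the totals are linear, so both are preserved. □

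**Construction.** An actual element cannot be divided among slots. We avoid this difficulty by using elements of many different values. Fix $k$ and let $b=1+1/k$. Choose an integer $J$ such that every capacity in every family $\mathcal P_m$ lies in $[b^{-J},b^J]$. Let $M$ and $N$ be large integers.

(i) For each rate $i\in\{1,\dots,k\}$ and each $s\in\{1,\dots,M\}$, create $\lfloor N\gamma_ib^{-s}\rfloor$ elements of rate $i$ and value $b^s$. We say they have *type* $(i,s)$.

(ii) For each $m$, each $p\in\mathcal P_m$ and each integer $n\in[1-J,M+J]$, create $\lceil N\mu_pb^{1-n}\rceil$ initially empty sets of weight $b^n$, each having the slots of $p$. In such a set, a slot of rate $i$ and capacity $a$ may hold one element of type $(i,\,n+\lfloor\log_ba\rfloor)$.

(iii) For each $m$ separately, place every element of rate at least $m$ in a slot of its own among the sets created for $\mathcal P_m$. Discard sets that stay empty.

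**Proof of Theorem 3.2.** We first check that step (iii) is possible. Fix $m$ and a type $(i,s)$ with $i\ge m$. Consider a slot of $p\in\mathcal P_m$ with rate $i$ and capacity $a$. The integer $n=s-\lfloor\log_ba\rfloor$ lies in the permitted range. The copies of this slot therefore provide at least
$$N\mu_p\,b^{\,1-s+\lfloor\log_ba\rfloor}\ge N\mu_p\,a\,b^{-s}$$
places for type $(i,s)$. By Lemma 4.4 there are at least $N\gamma_ib^{-s}$ such places in all, which is enough.

In a set of weight $b^n$, a slot of capacity $a$ holds value at most $ab^n$. So the pattern inequalities imply (3). Lemma 4.3 and the covers built in step (iii) give
$$\mathcal V(\mathbf S)\ge MN\sum_{i=1}^k\gamma_i-O(1),\qquad \sum_\ell OPT_\ell\le(M+2J)\,N\,b\,L\,\mathcal H_k+O(1).$$
Here $\mathcal H_k=\sum_{m\le k}1/m$, and the $O(1)$ terms do not depend on $N$.

Since $\gamma_i\ge i/(i+1)^2$, we have $\sum_i\gamma_i\ge\mathcal H_k-2$. Let $N\to\infty$ and then $M\to\infty$. The ratio of the two bounds tends to a limit of at least
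$$\frac{\mathcal H_k-2}{(1+1/k)\,L\,\mathcal H_k}.$$
This exceeds $P_d-\epsilon$ for large $k$. □

## 5 Comparison with Online Algorithms

Hartline and Sharp propose using incremental problems to separate two causes of online loss: the need to keep old purchases, and ignorance of the future. For $d$-set cover the separation can now be made exactly.

It is folklore that the optimal online ratio is $d$, even with randomization. Buying a cheapest set for each new element costs at most $d\cdot OPT_\ell$. For the lower bound, take a complete $n$-ary tree with $d$ vertices on each root-to-leaf path, and let these paths be sets of unit weight. Reveal a uniformly random path from the root down. While the algorithm owns fewer than $d$ sets, the next vertex is already covered with probability less than $d/n$. So it buys at least $d$ sets with probability at least $1-d^2/n$, although one suffices.

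Knowledge of the future thus lowers the optimal randomized ratio from $d$ to exactly $P_d$. For large $d$, almost all of the online loss is due to ignorance. For edge cover, foresight only lowers the ratio from $2$ to about $1.707$, so most of the loss is due to nesting.

## 6 Extensions

We have not determined the best deterministic ratio for IEC without an additive term; it lies between $7/4$ and $2$. For $d\ge3$, the constant $P_d$ is a lower bound on the deterministic ratio, but our rounding uses alternating paths and does not give a matching upper bound. The instances of Section 4.2 also use many different weights, so the min sum price for unit weights remains open.

## A The Constants $P_d$

**Proof of Lemma 4.1.** Consider the parameters $L>0$ for which $g_L$ has a zero in $[0,d+1]$. They include $L=1$, since $g_1(2)=0$. They form a closed set bounded away from 0, because $g_L(x)$ is jointly continuous for $x\ge0$ and tends to 1 uniformly on $[0,d+1]$ as $L\to0$.

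Let $L$ be the least such parameter, and let $x_0>1$ be the first zero of $g_L$ in $[0,d+1]$. Then $g_L'(x_0)=-Lg_L(x_0-1)<0$. If $x_0<d+1$, then $g_L$ is negative somewhere in $[0,d+1]$. This persists for a slightly smaller parameter, a contradiction. Thus $x_0=d+1$. Every positive root of $p_d$ is among the parameters considered, so $L=L_d$.

It follows that $q$ is positive and continuous on $(0,d]$, with $q(0^+)=\infty$ and $q(d)=1$. Logarithmic differentiation gives (1).

By (1), $q$ is strictly decreasing on $(d-1,d]$, which settles $d=1$. For $d\ge2$, the function $q(x)-q(x+1)$ is continuous on $(0,d-1]$ and positive at $d-1$. Suppose it has a zero, and let $x_1$ be the largest. By (1), $q$ is strictly decreasing on $[x_1,d]$, so $q(x_1)>q(x_1+1)$, a contradiction. Hence the right side of (1) is positive throughout. □

**Proof of Lemma 4.2.** For $n\in\{d,d+1\}$ and $0\le x\le d$,
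$$g(x)g(n-x)=g(n)+L\int_{x-1}^xg(y)g(n-1-y)\,dy .\tag{4}$$
Indeed, both sides are continuous and agree at $x=0$. Outside a finite set, both have derivative $Lg(x)g(n-1-x)-Lg(x-1)g(n-x)$.

Define
$$f(y)=g(y)g(d-y),\qquad \tilde f(y)=g(y)g(d-1-y),\qquad F(x)=\int_{-\infty}^xf,\qquad Z=F(d).$$
The functions $f$ and $\tilde f$ are nonnegative and supported on $[0,d]$ and $[0,d-1]$ respectively. For $-1<y\le d$ we have $\tilde f(y)=q(y+1)f(y)$.

Take $n=d+1$ in (4), use $g(d+1)=0$, and multiply by $q(x)$. This gives (5) below, and $n=d$ gives (6). For $0<x\le d$,
$$f(x)=L\,q(x)\big(F(x)-F(x-1)\big),\tag{5}$$
$$f(x)=g(d)+L\int_{x-1}^x\tilde f .\tag{6}$$

By (1), $\ln q(y)=L\int_y^d(q(x)-q(x+1))\,dx$. By (5), $qF$ is bounded near 0. We may therefore exchange the order of integration and shift one term, obtaining
$$Z\,\mathbb E\ln Q=L\int_0^dF(x)\big(q(x)-q(x+1)\big)dx=L\int_0^dq(x)\big(F(x)-F(x-1)\big)dx=\int_0^df=Z .$$
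This proves the first claim.

For the second, write $D=\{q(x_1),\dots,q(x_n)\}$, where $0=x_0<x_1<\dots<x_n\le d$ and $n\le d$. The maximum in the lemma equals $q(x_j)$ when $x_{j-1}\le Y<x_j$, and it equals 0 when $Y\ge x_n$. Therefore
$$Z\,\mathbb E\max\{b\in D:b<Q\}=\sum_{j=1}^nq(x_j)\int_{x_{j-1}}^{x_j}f .\tag{7}$$
For $0\le a<x\le d$ we have
$$q(x)\int_a^xf-\int_a^x\tilde f=\int_a^x\big(q(x)-q(y+1)\big)f(y)\,dy\le\int_{x-1}^x\big(q(x)-q(y+1)\big)f(y)\,dy=\frac{g(d)}L .$$
The inequality holds because the integrand is nonnegative for $y\ge x-1$ and nonpositive for $y\le x-1$. The last equality follows from (5) and (6).

Since $g(d)>0$ and $n\le d$, the right side of (7) is at most
$$\frac{d\,g(d)}L+\int_0^{d-1}\tilde f .$$
Integrating (6) over $(0,d]$ shows that this quantity is exactly $Z/L$. □

**Proof of Theorem 3.3.** We compare $g$ with an oscillating solution of the adjoint equation, a standard device for delay equations; see [12] for the classical oscillation threshold $1/e$. For $0<\omega<\pi$ put
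$$\Lambda=\Lambda(\omega)=\frac{\omega}{\sin\omega}\,e^{-\omega\cot\omega},\qquad u(x)=e^{x\omega\cot\omega}\sin\omega x .$$
The number $z=\omega\cot\omega+\mathrm i\omega$ satisfies $z=\Lambda e^z$, so $u'(x)=\Lambda u(x+1)$. Hence the function
$$u(x)g(x)-L\int_{x-1}^xu(y+1)g(y)\,dy$$
vanishes at 0 and has derivative $(\Lambda-L)u(x+1)g(x)$ for almost all $x>0$.

Let $I_1$ and $I_2$ be the integrals of $u(x+1)g(x)$ over $[0,d]$ and $[d,d+1]$. Evaluating at $d+1$ gives $-LI_2=(\Lambda-L)(I_1+I_2)$, that is,
$$(L-\Lambda)\,I_1=\Lambda I_2 .$$
For $\omega=\pi/(d+2)$ both integrals are positive. For $\omega=\pi/(d+1)$ we have $I_1>0>I_2$. Thus
$$\Lambda\Big(\frac{\pi}{d+2}\Big)<L_d<\Lambda\Big(\frac{\pi}{d+1}\Big).$$
In particular $L_{d+1}<L_d$. The expansion $\ln\Lambda(\omega)=-1+\omega^2/2+O(\omega^4)$ gives the asymptotic formula. □

## B Incremental Edge Cover

A *pairing* $\Pi$ is a partition of $T_k$ into parts of size one or two, each labelled with an edge that contains it. Let $c_\ell(\Pi)$ be the total weight of the labels of the parts that meet $T_\ell$, counted with repetition.

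Buying each label when its part first meets the targets gives a solution with $v(S_\ell)\le c_\ell(\Pi)$. Conversely, given a solution, assign each target $u$ an incident edge of $S_{\ell_u}$, and group the targets by their assigned edges. This gives a pairing with $c_\ell(\Pi)\le v(S_\ell)$ for all $\ell$. We may therefore work with pairings.

### Proof of Theorem 3.4

**The Algorithm.** We use local search on a quadratic potential. The moves come from cutting alternating paths into short pieces, an idea used for budgeted matchings in [13].

Fix an integer $h\ge1$ and a rational $\beta$ with $(1+1/h)P_2\le\beta\le P_2+2/h$. Let $t_i=64h^4W(1+1/h)^i$ for $i=0,\dots,I$, where $I$ is the first index with $t_I\ge OPT_k$. Let $\ell(i)$ be the last level with $OPT_{\ell(i)}\le t_i$, allowing an empty level 0. For the current pairing $\Pi$ define
$$x_i=\frac{c_{\ell(i)}(\Pi)}{t_i},\qquad z_i=\max\{x_i-\beta,0\},\qquad\Phi=\sum_iz_i^2,\qquad\eta_i=\frac{4hW}{t_i}.$$
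Summing the geometric series gives $\sum_i\eta_i\le1/(8h^2)$.

Apply Theorem 3.1(i) with optimal covers $A_\ell$, letting each $i$ contribute weight $(2z_i+\eta_i)/t_i$ to level $\ell(i)$. We obtain a pairing $\Pi'$ whose normalized costs $x_i'$ satisfy
$$\sum_i(2z_i+\eta_i)\,x_i'\le P_2\sum_i(2z_i+\eta_i).$$

The two-element parts of $\Pi$ and $\Pi'$ together form disjoint paths and cycles. Number the pairs of $\Pi'$ consecutively along each of them. Choose a residue modulo $h$, and split each pair with that residue into two singletons that keep its label. Splitting at most doubles a pair's contribution at any level. For the best residue, the resulting pairing $\Pi''$ therefore satisfies
$$\sum_i(2z_i+\eta_i)\,x_i''\le\beta\sum_i(2z_i+\eta_i).\tag{8}$$

Consider a component $C$ of the multigraph on $T_k$ formed by the pairs of $\Pi$ and $\Pi''$. It contains at most $2h-2$ pairs of $\Pi''$ and at most two other vertices, so $|C|\le4h$. The *move* at $C$ replaces $\Pi$ by $\Pi''$ on $C$. If it changes $x_i$ by $\delta_i(C)$, then
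$$|\delta_i(C)|\le\eta_i,\qquad\sum_C\delta_i(C)=x_i''-x_i,\qquad\sum_C|\delta_i(C)|\le x_i''+x_i .$$

The move changes $z_i^2$ by at most $2z_i\delta_i(C)+\delta_i(C)^2$. We also have $z_ix_i=z_i(\beta+z_i)$ and $x_i\le\beta+z_i$. With (8), the changes in $\Phi$ caused by the individual moves sum to at most
$$\sum_i\Big[2z_i(x_i''-x_i)+\eta_i(x_i''+x_i)\Big]\le\sum_i\Big[-2z_i^2+\eta_i(2\beta+z_i)\Big]\le-\Phi+8\sum_i\eta_i\le-\Phi+\frac1{h^2}.$$
The middle step uses $\eta_iz_i\le z_i^2+\eta_i^2/4$, together with $\eta_i\le1$ and $2\beta+1/4<8$.

Let $n=|T_k|$. While $\Phi>2/h^2$, the best move multiplies $\Phi$ by at most $1-1/(2n)$. Any starting pairing has $\Phi\le(I+1)n^2$, and $I=O(h\log n)$. After polynomially many moves we thus have $z_i\le2/h$ for all $i$.

For a level $\ell$, take the least $i$ with $OPT_\ell\le t_i$. Then $\ell\le\ell(i)$, so
$$c_\ell(\Pi)\le(\beta+2/h)\,t_i\le(P_2+4/h)\big((1+1/h)\,OPT_\ell+64h^4W\big).$$
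Choosing $h=\lceil10/\epsilon\rceil$ gives the stated guarantee.

**Optimality of the Factor.** Take the instance of Section 4.2 for $d=2$, viewed as a graph, and keep only a cheapest edge among parallel ones. Form its bipartite double cover: each vertex $u$ becomes $u_0,u_1$, and each edge $\{u,x\}$ becomes $\{u_0,x_1\}$ and $\{u_1,x_0\}$. Copies inherit weights, rates and values. Condition (3) still holds, the total value doubles, and every cover lifts to one of twice the cost. So Theorem 3.2 holds for bipartite IEC.

Taking many disjoint copies makes $\sum_\ell OPT_\ell$ arbitrarily large while $k$ and $W$ stay fixed. A guarantee with a factor below $P_2$, summed over the levels, would then contradict Theorem 3.2.

**Necessity of an Additive Term.** Take edges $\{z,u\},\{u,u'\},\{u,x\},\{x,x'\}$ of weights $16,21,28,33$. Let $T_1=\{u\}$, $T_2=\{u,x\}$ and $T_3=\{u,x,u',x'\}$. The optima are $16$, $28$ and $54$. A ratio below $7/4$ requires costs below $28$, $49$ and $94.5$.

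Then $S_1$ contains the edge of weight 16 or the edge of weight 21. The cover $S_2$ also contains the edge of weight 28 or the edge of weight 33. The only combination below 49 is $16+28$. But $S_3$ must contain the edges of weights 21 and 33, so it costs 98, a contradiction. □

### Proof of Theorem 3.5

**3-SAT Reduction.** Let $\phi$ be a formula with three distinct variables in each clause. Take three copies of $\phi$ on disjoint variables, and number all their clauses $1,\dots,m$.

For a variable with $o\ge1$ occurrences, create a cycle of length $4o$ whose edges are colored alternately *true* and *false*. Give each occurrence three consecutive vertices of the cycle, with one spacer vertex between successive triples. The two edges inside a triple have different colors. Name its vertices $a,b,c$ in path order, so that $\{a,b\}$ has the color that satisfies the literal.

Let $n$ be the total number of vertices in these cycles. Add $n$ further 4-cycles, whose vertices all arrive at level 1. At level $2j-1$, the vertices $a,b$ of the three occurrences in clause $j$ arrive. At level $2j$, their vertices $c$ arrive. All spacers arrive at level $2m+1$. Every edge has weight 1.

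Call $v(S_\ell)-OPT_\ell$ the *excess* at level $\ell$. It is a sum of nonnegative integers, one for each cycle. Since $2n\le OPT_\ell\le5n/2$, a solution has ratio at most $1+1/n$ exactly when every excess is at most 2. The hardness claim thus follows from Lemma B.1.

**Lemma B.1** *The formula $\phi$ is satisfiable if and only if some solution has excess at most 2 at every level.*

Before the last level, the targets in a variable cycle form pairwise nonadjacent paths with two or three vertices. An optimal cover spends 1 on each two-vertex path and 2 on each three-vertex path. Either color class needs exactly two edges to cover a three-vertex path. To cover a two-vertex path $\{a,b\}$, it needs one edge if $\{a,b\}$ has that color, and two edges otherwise.

[$\Rightarrow$] Use a satisfying assignment in all three copies. In each variable cycle choose the color class given by the assignment, and in each extra cycle choose a perfect matching. Buy each chosen edge when one of its ends first arrives. The excess at level $2j-1$ is the number of false literals in clause $j$, which is at most 2. At all other levels it is 0.

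[$\Leftarrow$] At the last level, at most two cycles have positive excess. So in some copy of $\phi$, every variable cycle is finally covered by a perfect matching, that is, by a color class. These colors define an assignment. By nesting, earlier levels use only these edges in those cycles. A clause of this copy with three false literals would give excess at least 3 at its first level. Hence the assignment satisfies $\phi$. □

**A Fixed Number of Levels.** We use the following result of [14]: in a graph with nonnegative integer weights written in unary, a perfect matching of a prescribed total weight can be found, if one exists, in randomized polynomial time.

Let $n=|T_k|$, and label every possible part with a cheapest edge containing it. Each part contributes a fixed vector to $(c_1,\dots,c_k)$, and every $c_\ell$ is at most $nW$. Encode these vectors as $k$-digit integers in base $nW+1$, so that no carries occur.

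Build a graph on $T_k$ and $n$ dummy vertices. Join two targets that can form a part by an edge weighted with the code of that part. Join each target to every dummy by an edge weighted with the code of its singleton. Join the dummies to each other by edges of weight zero.

Every perfect matching gives a pairing whose cost vector is encoded by the matching's weight. Every pairing arises in this way, because it leaves an even number of dummies unused. For fixed $k$ and polynomially bounded $W$, we can test all $(nW+1)^k$ vectors and return an attainable one of least ratio. □
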